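# Geometric Multiplicity at Most Three: Resilient State Estimation for Analytic Single-Input Feedback Linearizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear system with one input has geometric multiplicity one, which is why its attacked sensors can be found without a combinatorial search. We ask what remains of this for nonlinear systems. We define the modes of a nonlinear system and prove that every mode of an analytic, single-input, feedback linearizable system has geometric multiplicity at most three. The bound holds in every dimension, needs no equilibrium, and is attained. It fails for two inputs, and it fails if linearizability is weakened to strong accessibility. As an application, suppose that each sensor observes a closed subsystem and that the sensors are $2q$-Lipschitz redundant. Then $q$ attacked sensors are tolerated by inspecting at most $6n\ln^2(3n)$ sensor subsets on average, where $n$ is the state dimension. This count depends on neither $q$ nor the number of sensors. Each inspection still requires a nonlinear solver.

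## I. Introduction

An estimator that receives measurements over a network may have to work while some of its sensors are controlled by an adversary. Enough redundancy makes the state recoverable when $q$ of $p$ sensors are attacked [2], but the direct method examines $\binom pq$ cases.

Kim, Lee, Sandberg, and Johansson [1] reduce this number for nonlinear systems by identifying attacks within local groups of sensors. Their construction of the groups needs coordinates in which all the partial state maps split. For a linear plant, these come from the eigenvalues, and the local problems are easy when the geometric multiplicities are one [3].

The plants in [1] have a single input, a fact that their decomposition does not use. For a linear plant it is decisive, since controllability from one input forces multiplicity one. This suggests a question. *What is the geometric multiplicity of a nonlinear plant, and does a single input still keep it small?*

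### A. Related Work

Linear resilient estimation is NP-hard in general and solvable in polynomial time under geometric multiplicity one [3]; see also [4]. The nonlinear estimators of [5], [6] use at least $\binom pq$ cases or observers. The method of [1] uses $\sum_j\binom{|P_j|}{q}$ cases for local groups $P_j$. This is at least $\binom{2q+1}{q}$, because a $2q$-redundant group carrying any information has at least $2q+1$ members. The satisfiability approach of [7] needs the measurements to determine both the state and the input, which we do not require.

Decomposing a control system through its Lie algebra goes back to Krener [8]. Symmetries of a linearizable single-input system act on its linearizing output (see [9]), and Lie proved that a finite-dimensional Lie algebra of analytic vector fields on a line has dimension at most three. These two facts cover modes that come from symmetries, and the work here is to treat all other modes. The one-dimensional ones are closely related to the $\lambda$-symmetries of [10]. Linearizability of quotients by symmetries is studied in [11]. Our sampling step uses the ideas of random sample consensus [12] and random contraction [13].

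### B. Contribution

For analytic single-input feedback linearizable systems, we prove that the geometric multiplicity is at most three (Theorem 1). The proof uses Tanaka's finiteness theorem and the classification of simple Lie algebras.

Suppose also that each sensor observes a closed subsystem. Then linear conditions on spaces of dimension at most three decide whether a subset of sensors locally carries the information of all of them (Theorem 2). Under the redundancy condition of [1], this gives an estimator that inspects $O(n\log^2n)$ subsets on average. It also gives a fixed list of $O(qn\log^2n\log p)$ subsets that works against every attack (Theorem 3). No splitting coordinates are needed, and the estimator never computes the modes.

### C. Organization

Section II states the problem and the published results that we use. Section III contains the main results. Section IV shows that the bound is sharp and that its hypotheses matter, and Section V concludes.

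## II. Problem Formulation and Preliminaries

### A. Notation

We write $[p]=\{1,\dots,p\}$ and use the infinity norm. For $I\subset[p]$, the stack of maps $\Phi_i$, $i\in I$, is $\Phi_I$, and $\Phi=\Phi_{[p]}$. The derivative of a function $\xi$ along a vector field $X$ is $X\xi$. A vector field $X$ *preserves* a distribution if bracketing with $X$ takes its sections to its sections. Lie algebras and modules are complex.

### B. Problem Formulation

Consider
$$\dot x=f(x)+g(x)u,\qquad y_i=h_i(x)+a_i+v_i,\quad i\in[p],\tag{1}$$
where $f,g$ are analytic on a connected manifold $\mathcal M$ of dimension $n\ge2$, the input $u$ is scalar, $a_i$ is the attack, and $v_i$ is noise. Put $g_0=g$ and $g_{k+1}=[f,g_k]$.

**Assumption 1.** The fields $g_0,\dots,g_{n-1}$ are independent at every point, and each $\mathcal D_k=\operatorname{span}\{g_0,\dots,g_k\}$ is involutive.

This is local feedback linearizability at every point [14].

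**Assumption 2.** For each $i$ there is an analytic map $\Phi_i:\mathcal M\to\mathbb R^{n_i}$ such that $z_i=\Phi_i(x)$ obeys a closed equation $\dot z_i=\alpha_i(z_i)+\beta_i(z_i)u$, with $\alpha_i,\beta_i$ smooth near $\Phi_i(\mathcal M)$.

For analytic outputs, this follows from the uniform observability assumption of [1], where an observer estimates $z_i$ from $y_i$ and $u$. We start from such estimates at a fixed time. The state lies in a known compact set $\mathcal X\subset\mathcal M$ with nonempty interior, and
$$\|\hat z_i-\Phi_i(x)\|\le\delta\quad\text{for } i\notin B,\qquad |B|\le q<p/2 .\tag{2}$$
The bound $\delta$ is known. The attacked set $B$ is unknown, and $\hat z_i$ is arbitrary for $i\in B$.

Following [1], $\Phi$ is *$2q$-Lipschitz redundant* if, for some constant $M_\Phi$,
$$\|\Phi(x)-\Phi(x')\|\le M_\Phi\|\Phi_I(x)-\Phi_I(x')\|\tag{3}$$
for all $x,x'\in\mathcal X$ and all $I$ with $|I|\ge p-2q$.

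**Problem 1.** Recover $\Phi(x)$ with an error proportional to $\delta$ and independent of the attack, while solving the sensor equations for few subsets $I$.

### C. Preliminaries

Under Assumption 1 there are local coordinates $\xi_0,\dots,\xi_{n-1}$ in which
$$f=\sum_{k=0}^{n-2}\xi_{k+1}\partial_k+\rho(\xi)\partial_{n-1},\qquad g=\sigma(\xi)\partial_{n-1},\qquad \sigma\ne0 .\tag{4}$$
We extend $f,g$ holomorphically, and call any pair of holomorphic germs of the form (4) a *chain*. A chain satisfies the conditions of Assumption 1, and
$$g_j\xi_k=0\quad\text{for } j+k\le n-2 .\tag{5}$$

Besides textbook Lie theory, we use the following results.

**(F1)** (Nagano [15].) Given a Lie algebra of analytic vector fields, each point lies on a connected immersed submanifold whose tangent spaces are the spaces of values of the algebra. The holomorphic version follows by taking real and imaginary parts.

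**(F2)** (Tanaka [16, Theorem 11.1, Corollary 2].) Let $G=\bigoplus_kG_k$ be a graded Lie algebra whose negative part is finite-dimensional and generated by $G_{-1}$. Suppose that no nonzero element of $G_k$, $k\ge0$, commutes with $G_{-1}$. Suppose also that zero is the only linear map $\phi:G_{-1}\to G_0$ with $[\phi(a),b]=[\phi(b),a]$ for all $a,b$. Then $G$ is finite-dimensional.

**(F3)** (Mostow [17].) A finite-dimensional $\mathbb Z$-graded Lie algebra has a graded Levi subalgebra.

**(F4)** (Dynkin [18].) The large proper semisimple subalgebras of $F_4,E_6,E_7,E_8$ have the following types.

| Algebra | Subalgebra dimension | Types |
|---|---|---|
| $F_4$ | $\ge22$ | $B_4,\ D_4,\ C_3+A_1$ |
| $E_6$ | $\ge47$ | $F_4$ |
| $E_7$ | $\ge71$ | $E_6$ |
| $E_8$ | $\ge83$ | $E_7+A_1,\ E_7,\ E_6+A_2,\ D_8,\ B_7,\ D_7$ |

Under each of $D_8,B_7,D_7$, the quotient of $E_8$ by that subalgebra contains a 128-dimensional spin module whose irreducible summands have dimension at least 64. On the smallest nontrivial modules of $G_2,F_4,E_6,E_7$, of dimensions $7,26,27,56$, a long root vector has rank $2,6,6,12$, respectively.

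## III. Main Results

### A. Geometric Multiplicity of a Nonlinear System

Let $\mathfrak g$ be the Lie algebra generated by $f$ and $g$, which may be infinite-dimensional. Let $\mathfrak h_x\subset\mathfrak g$ consist of the fields vanishing at $x$. It acts on the complexified tangent space $T_x\cong\mathfrak g/\mathfrak h_x$ by the matrices $-DX(x)$.

**Definition 1.** A *mode* at $x$ is an isomorphism class of irreducible $\mathfrak h_x$-submodules $S\subset T_x$. Its *geometric multiplicity* is $\dim\operatorname{Hom}_{\mathfrak h_x}(S,T_x)$, the largest $m$ such that $S^{\oplus m}$ embeds in $T_x$.

For a controllable system $\dot x=Ax+bu$, the algebra $\mathfrak h_x$ acts by the multiples of $A$. The modes are then the eigenvalues, with their usual geometric multiplicities. Nonlinear modes can have higher dimension. For $\ddot y=y^2+u$, the algebra $\mathfrak h_0$ contains $y\partial_{\dot y}$ and $f$, so $T_0$ is irreducible.

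**Theorem 1.** *Under Assumption 1, every mode of the analytic single-input system (1), at every point, has geometric multiplicity at most three.*

The proof supposes that a mode is repeated four times. We pass to the subsystem generated by that mode, show that its Lie algebra is finite-dimensional, and then show that the algebra cannot exist. We begin with a description of the *invariant* distributions, meaning those preserved by $f$ and $g$.

**Lemma 1.** *For a chain, the following hold near the base point.*

1. *Evaluation at any point $x$ is a bijection from invariant distributions to submodules of $T_x$. In a suitable frame, the image of $\mathfrak h_x$ in $\mathfrak{gl}(T_x)$ does not depend on $x$.*
2. *The sections of an invariant distribution $\Delta$ and their iterated brackets span an invariant involutive distribution. If this is the whole tangent bundle, call $\Delta$ generating. In that case $\{X\in\mathfrak g:X(x)\in\Delta_x\}$ generates $\mathfrak g$.*
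3. *On an open dense set, an invariant distribution $\Theta$ of rank $s$ has a frame $X_0,\dots,X_{s-1}$ with $X_j\xi_k=\delta_{jk}$ for $j,k<s$, called its normal frame. Any field that preserves $\Theta$ and annihilates $\xi_0,\dots,\xi_{s-1}$ commutes with this frame.*

*Proof:* 1) Lift each $X\in\mathfrak g$ to the frame bundle by $\tilde X(x,E)=(X(x),DX(x)E)$. Let $Q$ be an integral manifold given by (F1). It projects submersively to the base. At $(x,E)\in Q$, the matrices $A$ for which $(0,EA)$ is tangent to $Q$ form the algebra
$$\mathfrak a=\{E^{-1}DX(x)E:X\in\mathfrak h_x\}.$$
The fields $(0,EA)$ commute with all the lifts, whose flows are transitive on $Q$. Hence $\mathfrak a$ is constant on $Q$.

For a local section $E(x)$ of $Q$, tangency of $\tilde X$ gives $[X,E]\in E\mathfrak a$. Each $\mathfrak a$-invariant subspace $W$ therefore gives an invariant distribution $E(x)W$. Conversely, the value of an invariant distribution is a submodule, and it determines the distribution by transport along flows.

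2) The bracket closure is preserved by the flows of $\mathfrak g$. It therefore has constant rank and is invariant.

The subalgebra generated by the stated set contains $\mathfrak h_x$, so it is the preimage of a submodule $\Theta_x\supset\Delta_x$. Take $X,Y$ in this subalgebra, and sections $X',Y'$ of $\Theta$ with the same values at $x$. Expanding $[X-X',Y-Y'](x)=0$ gives $[X',Y'](x)\in\Theta_x$. Thus $\Theta$ is involutive at $x$, and by transport everywhere. If $\Delta$ is generating, then $\Theta_x=T_x$.

3) The Lie derivative along $f$ preserves the annihilator of $\Theta$ and takes $d\xi_k$ to $d\xi_{k+1}$. Hence, once $d\xi_k|_\Theta$ is a meromorphic combination of its predecessors, all later forms lie in the same span. The restricted forms together have rank $s$, so the first $s$ are generically independent. This gives the frame. If $Y$ is as stated, then $[Y,X_j]$ lies in $\Theta$ and annihilates $\xi_0,\dots,\xi_{s-1}$, so it is zero. ∎

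### B. Proof of the Multiplicity Bound

**Lemma 2.** *If some chain has a mode of multiplicity at least four, then some chain has a generating invariant distribution $\Delta$ with $\Delta_x\cong S^{\oplus4}$ and $S$ irreducible.*

*Proof:* Take $\Delta_x\cong S^{\oplus4}$, with $s=\dim S$. Let $\mathcal N$ be the bracket closure of $\Delta$, and suppose that its rank $n'$ is less than $n$. By Lemma 1 we may move to a point where $\mathcal N$ and the four summands have normal frames.

Use coordinates $(\zeta,w)$, where $\zeta=(\xi_0,\dots,\xi_{n'-1})$ and $w$ consists of first integrals of $\mathcal N$. Then $\partial_\zeta$ spans $\mathcal N$ and, by (5), $\partial_w$ spans $\mathcal D_{n-1-n'}$. Since $f$ and $g$ preserve $\mathcal N$,
$$f=f_w+b(w)\partial_w,\qquad g=c(w)\partial_w,\qquad f_w=\sum_{k=0}^{n'-2}\zeta_{k+1}\partial_{\zeta_k}+\xi_{n'}(\zeta,w)\,\partial_{\zeta_{n'-1}} .$$

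Let $\Theta\subset\mathcal N$ be invariant, with a section $Y$. Then
$$[\partial_{w_k},Y]\in(\Theta+\mathcal D_{n-1-n'})\cap\mathcal N=\Theta .$$
Thus $\Theta$ does not depend on $w$, and it is preserved by every $f_w$.

Let $w_0$ be the base value of $w$. Since $d\xi_{n'}$ is independent of $d\zeta$, there is a $k$ with $\partial\xi_{n'}/\partial w_k\neq0$. Then
$$f'=f_{w_0},\qquad g'=\partial f_w/\partial w_k\big|_{w_0}$$
is a chain of dimension $n'$ that preserves every such $\Theta$.

Write $f_w-f'=\lambda(\zeta,w)g'$. Both $f_w-f'$ and $g'$ annihilate $\zeta_0,\dots,\zeta_{s-1}$, because $s<n'$. By Lemma 1.3, they commute with the normal frames of the four summands, so these frames annihilate $\lambda$. They bracket-generate $\mathcal N$, and hence $\lambda=\lambda(w)$. Consequently, every distribution invariant under $(f',g')$ is also invariant under $(f,g)$.

The two systems thus have the same invariant distributions inside $\mathcal N$. The four summands remain irreducible. They remain isomorphic, because the graphs of the isomorphisms remain invariant. Finally, $\Delta$ is generating for the new chain. ∎

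For the rest of this subsection, fix a chain and a distribution $\Delta$ as in the conclusion of Lemma 2. Let $n$ be the dimension of this chain, and put $s=\dim S$, so that $n\ge4s$. Choose a base point $x$ at which the four summands have normal frames, and write
$$\mathfrak h=\mathfrak h_x,\qquad \mathfrak l_k=\operatorname{span}_{\mathbb C}\{g_0,\dots,g_k\}.$$

**Lemma 3.** *For $k\le n-1-s$, the space $\mathfrak l_k$ is a Lie algebra.*

*Proof:* For $i,j\le k$, involutivity gives $[g_i,g_j]=\sum_{m\le k}\gamma_mg_m$ with functions $\gamma_m$. By (5) and Lemma 1.3, the fields $g_0,\dots,g_k$ commute with the four normal frames. These frames therefore annihilate every $\gamma_m$. Since $\Delta$ is generating, the $\gamma_m$ are constant. ∎

**Lemma 4.** *The algebra $\mathfrak h$ acts faithfully on $S$. In particular, $\dim\mathfrak g\le n+s^2$.*

*Proof:* We use the Weisfeiler filtration [19]. Put $\mathfrak g^0=\mathfrak h$, let $\mathfrak g^{-1}$ be the preimage of $\Delta_x$, and define
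$$\mathfrak g^{-k-1}=\mathfrak g^{-k}+[\mathfrak g^{-1},\mathfrak g^{-k}]\ \ (k\ge1),\qquad \mathfrak g^{k+1}=\{X\in\mathfrak g^k:[X,\mathfrak g^{-1}]\subset\mathfrak g^k\}\ \ (k\ge0).$$
The kernel of the action on $S$ is $\mathfrak g^1$. The associated graded algebra $G$ has $G_{-1}=S^{\oplus4}$, and $G_0\subset\mathfrak{gl}(S)$ is irreducible and acts diagonally. By construction, $G$ satisfies the first two hypotheses of (F2).

Let $\phi$ be as in (F2). If $a,b$ lie in different copies of $S$, then so do $\phi(a)b$ and $\phi(b)a$, and both must vanish. Thus $\phi(a)$ kills a copy of $S$ and is zero. By (F2), $G$ is finite-dimensional.

Let $R$ be the radical of $G$. Elements of $[G,R]$ are ad-nilpotent, so $[G,R]\cap G_0$ is an ideal of $G_0$ acting nilpotently on $S$. By Engel's theorem and irreducibility, it is zero. Therefore $[R_1,G_{-1}]=[G_1,R_{-1}]=0$, and in particular $R_1=0$.

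Suppose that $G_1\ne0$. A graded Levi subalgebra $L$, given by (F3), then has $L_1\ne0$. Its grading is inner, so $L_0$ contains a Cartan subalgebra of $L$. Choose a root vector $e_\alpha\in L_1$. The weight $-\alpha$ has multiplicity one in $L_{-1}$, and hence multiplicity at least four in
$$S^{\oplus4}=L_{-1}\oplus R_{-1}.$$
So $R_{-1}$ contains a nonzero vector of weight $-\alpha$, and $e_\alpha$ kills it. This is a highest weight vector of weight $-2$ in a finite-dimensional $\mathfrak{sl}_2$-module, which is impossible.

Hence $G_1=0$, that is, $[\mathfrak g^1,\mathfrak g^{-1}]\subset\mathfrak g^1$. By Lemma 1.2, $\mathfrak g^1$ is an ideal of $\mathfrak g$, and all its elements vanish at $x$. The order of vanishing of a nonzero element could be lowered by bracketing with a suitable element of $\mathfrak g$. Thus $\mathfrak g^1=0$. ∎

Lemma 4 makes $\mathfrak g$ small. The next lemma forces its representations to be large.

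**Lemma 5.** *Let $s\ge2$ and $d=n-s-2$. Let $\mathfrak s$ be a simple quotient of $\mathfrak g$, and let $V$ be a nontrivial finite-dimensional irreducible $\mathfrak s$-module.*

1. *The operator $g$ has an eigenspace of dimension at least $d$ in $V$, and $\dim V\ge d+1$.*
2. *The algebra $\mathfrak s$ has at least $d-1$ positive roots.*

*Proof:* By Lemma 3, $\mathfrak l_0\subset\dots\subset\mathfrak l_{d+1}$ are subalgebras. We first show that $\mathfrak l_d$ is solvable. Otherwise, let $k\le d$ be minimal such that $\mathfrak l_k$ contains a nonzero semisimple algebra $\mathfrak m$. This algebra acts trivially on the line $\mathfrak l_{k+1}/\mathfrak l_k$, so
$$[f,\mathfrak m]=[f,[\mathfrak m,\mathfrak m]]\subset[\mathfrak m,\mathfrak l_{k+1}]\subset\mathfrak l_k .$$
Independence of $g_0,\dots,g_{k+1}$ gives $\mathfrak m\subset\mathfrak l_{k-1}$, a contradiction.

Triangularize $\mathfrak l_d$ on $V$, with diagonal entries $\chi_i$. For $X\in\mathfrak l_{d-1}$ and every $k\ge0$,
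$$0=\operatorname{tr}_V\big(X^k[f,X]\big)=\sum_i\chi_i(X)^k\,\chi_i([f,X]).$$
Group the $\chi_i$ according to their restrictions to $\mathfrak l_{d-1}$. For generic $X$, a Vandermonde argument shows that $\sum\chi_i([f,X])$ vanishes over each group. By linearity, this holds for all $X\in\mathfrak l_{d-1}$. When $X\in\mathfrak l_{d-2}$, the terms within a group are equal. Hence
$$\chi_i(g_j)=0\quad\text{for all } i \text{ and } 1\le j\le d-1.\tag{6}$$

1) A common eigenvector $\omega$ of $\mathfrak l_d$ satisfies $g\omega=\lambda\omega$ and $g_j\omega=0$ for $1\le j\le d-1$. The operator identity
$$gf^k=\sum_{j=0}^k(-1)^j\binom kj f^{k-j}g_j$$
shows that $\omega,f\omega,\dots,f^{d-1}\omega$ all lie in $\ker(g-\lambda)$. The operator $g$ is not scalar, since $f$ and $g$ generate $\mathfrak s$. If these vectors were dependent, their span would be a nonzero proper submodule. They are therefore independent, and $\dim V\ge d+1$.

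2) The images of $g_0,\dots,g_d$ in $\mathfrak s$ are independent. Otherwise, the image of $\mathfrak l_d$ would be stable under $\operatorname{ad}f$ and $\operatorname{ad}g$, and would be a nonzero solvable ideal. These images lie in a Borel subalgebra. By (6) for the adjoint module, those of $g_1,\dots,g_{d-1}$ lie in its nilradical. ∎

*Proof of Theorem 1:* By Lemma 2, it suffices to exclude the chain fixed above.

*Case 1: $s=1$.* By Lemma 4, $\dim\mathfrak h\le1$.

Suppose that $\mathfrak h=\mathbb CH$, with $H$ acting as the identity on $\Delta_x$. Then $\mathfrak g^{-1}=\mathbb CH\oplus W$, where $\dim W=4$ and $\operatorname{ad}H=1$ on $W$. This space generates $\mathfrak g$. The brackets of two or more elements of $W$ span an ideal on which $\operatorname{ad}H$ has eigenvalues at least two. The quotient is $\mathbb CH\ltimes W$ with $W$ abelian. In it, the bracket of any two elements lies in their span. But this five-dimensional algebra is generated by the images of $f$ and $g$, a contradiction.

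Suppose that $\mathfrak h=0$. The frame $E$ in the proof of Lemma 1 then commutes with $\mathfrak g$, so the fields commuting with $\mathfrak g$ form a Lie algebra of dimension $n\ge4$. For such a field $Z$, (5) gives $Z\xi_0=\phi_Z(\xi_0)$, and then $Z\xi_k=f^k\phi_Z(\xi_0)$. Thus $Z\mapsto\phi_Z\,d/d\xi_0$ embeds this algebra in the vector fields on a line.

This contradicts Lie's bound. Indeed, choose a basis with distinct orders of vanishing, and let $a<b$ be the two largest. The corresponding bracket has order $a+b-1$, so $a\le1$ and the dimension is at most three.

*Case 2: $s\ge2$.* As an irreducible subalgebra of $\mathfrak{gl}(S)$, the algebra $\mathfrak h$ is the sum of a nonzero semisimple algebra $[\mathfrak h,\mathfrak h]$ and at most the scalars. So $\mathfrak g$ has a simple quotient $\mathfrak s$. Let $\mathfrak k$ be the image of $[\mathfrak h,\mathfrak h]$ in $\mathfrak s$. We have
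$$n=d+s+2,\qquad 6\le3s\le d+2,\qquad \dim\mathfrak s\le n+1+\dim\mathfrak k\le n+s^2 .\tag{7}$$

Suppose that $\mathfrak s$ is classical. Its defining module has dimension $N\ge d+1$ by Lemma 5, and $\dim\mathfrak s\ge N(N-1)/2$. Then (7) gives
$$\tfrac12d(d+1)\le\tfrac43(d+2)+\tfrac19(d+2)^2,$$
or $7d^2-23d-56\le0$. Hence $d=4$, $s=2$, and $\dim\mathfrak s\le12$. So $\mathfrak s$ is $\mathfrak{sl}_2$, $\mathfrak{sl}_3$, or $\mathfrak{sp}_4$. Each has a nontrivial irreducible module of dimension at most four, contrary to Lemma 5.

Suppose that $\mathfrak s$ is exceptional. The elements having an eigenspace of dimension at least $d$ on its smallest nontrivial module form a closed conjugation-invariant cone. This cone is nonzero by Lemma 5. It therefore contains a long root vector, since these give the unique closed orbit in $\mathbb P(\mathfrak s)$. The ranks in (F4) now bound $d$ for $G_2,F_4,E_6,E_7$. For $E_8$, Lemma 5.2 gives $d\le121$. From (7) we obtain:

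| $\mathfrak s$ | $\dim\mathfrak s$ | $d\le$ | $s\le$ | $n\le$ | $\dim\mathfrak k\ge$ |
|---|---|---|---|---|---|
| $G_2$ | 14 | 5 | 2 | 9 | 4 |
| $F_4$ | 52 | 20 | 7 | 29 | 22 |
| $E_6$ | 78 | 21 | 7 | 30 | 47 |
| $E_7$ | 133 | 44 | 15 | 61 | 71 |
| $E_8$ | 248 | 121 | 41 | 164 | 83 |

The module $S$ is a tensor product of nontrivial irreducible modules of the simple factors of $[\mathfrak h,\mathfrak h]$. Since $\mathfrak k$ is isomorphic to a sum of some of those factors, it has a faithful irreducible module of dimension at most $s$.

For $G_2$, this gives $\dim\mathfrak k\le3$, a contradiction. For the other algebras, either $\mathfrak k=\mathfrak s$ or $\mathfrak k$ is listed in (F4). The smallest faithful irreducible modules of
$$D_4,\quad B_4,\quad C_3+A_1,\quad F_4,\quad E_6,\quad E_7,\quad E_8$$
have dimensions $8,9,12,26,27,56,248$. Those of $E_6+A_2$ and $E_7+A_1$ have dimensions $81$ and $112$.

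Comparison with the bounds on $s$ leaves only $\mathfrak s=E_8$ and $\mathfrak k\in\{D_8,B_7,D_7\}$. In these cases, the $[\mathfrak h,\mathfrak h]$-module $\mathfrak g/\mathfrak h$ contains the 128-dimensional module of (F4). It also contains $S^{\oplus4}$, and the two have no common constituent because $s<64$. Hence $n\ge128+4s$, whereas (7) gives $n\le123+s$. This completes the proof. ∎

### C. Resilient State Estimation

Call $I\subset[p]$ *complete* if $\operatorname{rank}D\Phi_I=\operatorname{rank}D\Phi$. Theorem 1 gives a test for completeness that resembles the Hautus test.

**Theorem 2.** *Under Assumptions 1 and 2, the rank of each $D\Phi_I$ is constant on $\mathcal M$. Moreover, there are complex vector spaces $V_1,\dots,V_l$ with*
$$\dim V_j\le3,\qquad \sum_j\dim V_j\le n,$$
*and linear maps $C_i^j$ on $V_j$, such that $I$ is complete if and only if*
$$\bigcap_{i\in I}\ker C_i^j=\{0\}\quad\text{for } j=1,\dots,l.\tag{8}$$

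As in the identification results of [1], the state need not be observable.

*Proof:* Each $\Phi_i$ intertwines the flows of $f,g$ with those of $\alpha_i,\beta_i$. These flows therefore transport $\ker D\Phi_I$. By Assumption 1 and Chow's theorem, their compositions, forward and backward in time, connect any two points. So $\ker D\Phi_I$ is an invariant distribution of constant rank.

Pass to a local quotient by $\ker D\Phi$, of dimension $r\le n$. If $r=0$, take $l=0$. Otherwise, $f$, $g$, and the $\Phi_i$ descend to the quotient. The projections of $g_0,\dots,g_{n-1}$ span its tangent spaces, and a dependence among them propagates under bracketing with $f$. Hence the first $r$ are generically independent. Their successive spans are involutive, because brackets project to brackets. Theorem 1 thus applies near a generic point of the quotient, the case $r=1$ being trivial.

At such a point, let $S_1,\dots,S_l$ be the modes and let $T$ be the complexified tangent space. Put
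$$V_j=\operatorname{Hom}_{\mathfrak h}(S_j,T),\qquad C_i^j\phi=D\Phi_i\circ\phi .$$
Then $\dim V_j\le3$ and $\sum_j\dim V_j\dim S_j\le r$. The kernel of $D\Phi_I$ in $T$ is a submodule. It is nonzero exactly when it contains an irreducible submodule, that is, when (8) fails. ∎

We now describe the estimator. If $I$ is complete, the constant rank theorem shows that $\Phi$ is locally a smooth function of $\Phi_I$. By compactness, $\mathcal X$ is a union of compact pieces $\mathcal X_1,\dots,\mathcal X_\nu$ such that, for some constant $\mu$,
$$\|\Phi(x)-\Phi(x')\|\le\mu\|\Phi_I(x)-\Phi_I(x')\|\tag{9}$$
whenever $I$ is complete and $x,x'$ lie in the same piece. Repeat the following three steps.

1. **Draw.** Scan the sensors in uniformly random order, keeping each one that raises the Jacobian rank at a fixed point. The result is a complete set $I$ of at most $n$ sensors.
2. **Inspect.** In each piece, find one $x'$ with $\|\hat z_I-\Phi_I(x')\|\le\delta$, if there is one.
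3. **Accept.** Stop and return such an $x'$ if $\|\hat z_i-\Phi_i(x')\|\le(2\mu+1)\delta$ for at least $p-q$ sensors.

**Theorem 3.** *Let Assumptions 1 and 2 and conditions (2) and (3) hold. Put $\kappa=6n\ln^2(3n)$.*

1. *Every complete set disjoint from $B$ leads to acceptance. Every accepted point satisfies*
$$\|\Phi(x')-\Phi(x)\|\le2M_\Phi(\mu+1)\delta .\tag{10}$$
2. *For each fixed $B$, a draw avoids $B$ with probability at least $1/\kappa$. The expected number of inspected subsets is thus at most $\kappa$.*
3. *Let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, a list of $\lceil\kappa(q\ln p+\ln(1/\varepsilon))\rceil$ independent draws contains, for every $B$ with $|B|\le q$, a member disjoint from $B$.*

If $\Phi$ has a Lipschitz left inverse on $\mathcal X$, then (10) also bounds the state error. A list with the property in 3) can be drawn offline, and it remains valid against an adversary who knows it.

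*Proof:* 1) If $I\cap B=\emptyset$, the piece containing $x$ yields a point $x'$ with $\|\Phi_I(x')-\Phi_I(x)\|\le2\delta$. By (2) and (9), every sensor outside $B$ passes the acceptance test.

For any accepted $x'$, at least $p-2q$ of the passing sensors lie outside $B$. They satisfy $\|\Phi_i(x')-\Phi_i(x)\|\le(2\mu+2)\delta$, so (3) gives (10).

2) Differentiating (3) at an interior point shows that every set of $p-2q$ sensors is complete. By (8), each nonzero vector of $V_j$ lies outside $\ker C_i^j$ for at least $2q+1$ sensors. At least $q+1$ of them are unattacked.

Generate the random order by independent exponential arrival times of rate one. Let $\tau_j$ be the time at which the unattacked arrivals first satisfy (8) for $V_j$. Until then, at least $q+1$ unattacked sensors that have not arrived would reduce the common kernel. Hence $(q+1)\tau_j$ is stochastically dominated by a sum of $m_j=\dim V_j\le3$ independent exponentials of rate one. For $t\ge2$,
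$$\Pr[(q+1)\tau_j>t]\le e^{-t}\sum_{k<m_j}\frac{t^k}{k!}\le\frac{m_j}{3}\,e^{-t}\Big(1+t+\frac{t^2}2\Big).$$

Take $\Lambda=\ln(3n)$ and $t=\Lambda+2\ln\Lambda$. Then $2\le t\le1.74\Lambda$ and $e^t=3n\Lambda^2$. Summing over $j$ gives
$$\Pr\Big[\max_j\tau_j>\frac t{q+1}\Big]\le\frac{1+t+t^2/2}{9\Lambda^2}\le\frac12 .$$
Independently, no attacked sensor arrives by time $t/(q+1)$ with probability at least $e^{-t}$. So, with probability at least $e^{-t}/2=1/\kappa$, full rank is reached before any attacked sensor is scanned.

3) A fixed $q$-set meets all of $K$ independent draws with probability at most $e^{-K/\kappa}$. There are at most $p^q$ such sets, and the union bound applies. ∎

**Remark 1.** As in [1], we count sensor subsets. Each inspection is a nonlinear feasibility problem on each of the $\nu$ pieces. The constants $\mu$ and $\nu$ do not depend on $\delta$ or on the attack, but they depend on the plant and its sensors and may be large. We do not claim a polynomial bound on arithmetic operations, or that $\kappa$ is optimal.

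For $n=10$, $p=100$, and $q=20$, we have $\kappa<695$. The list for $\varepsilon=10^{-6}$ has fewer than $74{,}000$ members. In comparison, $\binom{2q+1}{q}>2\times10^{11}$.

## IV. Examples

**Example 1 (three is attained).** On the set $x_1<x_2<x_3$, consider
$$\dot x_k=x_k^2+u,\qquad k=1,2,3.$$
The fields $g_0,g_1,g_2$ have components $1$, $-2x_k$, and $2x_k^2$. They are independent and $[g_0,g_1]=-2g_0$, so Assumption 1 holds. They also form a basis of $\mathfrak g\cong\mathfrak{sl}_2$. Hence $\mathfrak h_x=0$, and the only mode has multiplicity three. This system has no equilibrium for any input value.

Sensors can realize this multiplicity. For distinct $c_i>0$, let
$$\Phi_i(x)=h_i(x)=\frac{x_1(x_3-x_2)+c_ix_2(x_3-x_1)}{(x_3-x_2)+c_i(x_3-x_1)} .$$
The cross-ratio of $h_i,x_1,x_2,x_3$ is constant. The classical superposition rule for Riccati equations gives $\dot h_i=h_i^2+u$, so Assumption 2 holds. In the frame $g_0,g_1,g_2$, the rows of $D\Phi$ are $(1,-2h_i,2h_i^2)$, with distinct $h_i$. Thus any three sensors are complete, and no two are.

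**Example 2 (strong accessibility is not enough).** Let $n=N+1$, and consider
$$\dot x_0=u,\qquad \dot x_k=x_0^{2k-1}\quad(1\le k\le N),\qquad h_i=\sum_{k=1}^Nc_i^kx_k,$$
with distinct $c_i>0$. The fields $g$ and $\operatorname{ad}_g^jf$, $j\ge1$, span every tangent space, so the system is strongly accessible. Translations of $x_1,\dots,x_N$ commute with $f$ and $g$. The trivial mode therefore has multiplicity at least $n-1$.

The derivative $\dot h_i$ is a function of $x_0$ with positive slope. So $\Phi_i=(h_i,\dot h_i)$ satisfies Assumption 2, and even has the triangular form required in [1]. Any $N$ sensors determine the state, with a Lipschitz inverse on compact sets, and no smaller set is complete.

Take $p=3N$ and $q=N$, so that (3) holds. A complete set avoids a uniformly random $q$-set with probability at most $(2/3)^N$. Any list of complete sets with the property in Theorem 3.3 must therefore have at least $(3/2)^{n-1}$ members.

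**Example 3 (two inputs).** For $N\ge2$, consider the $2N$-dimensional system
$$\theta^{(N)}=u_2,\qquad \dot x=\eta(\theta)u_1,\qquad \eta(\theta)=(1,\theta,\dots,\theta^{N-1})^\top,$$
on the set $\dot\theta>0$. Its $k$-th linearizability distribution is spanned by $\eta,\eta',\dots,\eta^{(k)}$ in the $x$ directions and by $\partial_{\theta^{(N-1)}},\dots,\partial_{\theta^{(N-1-k)}}$. These fields are independent. They commute for $k\le N-2$ and span the tangent space for $k=N-1$. The system is therefore static feedback linearizable [14].

Translations of $x$ commute with the drift and both input fields. With $\mathfrak g$ generated by these three fields, the trivial mode has multiplicity at least $N=n/2$. So Theorem 1 has no dimension-independent analogue for two inputs.

## V. Conclusion

For analytic feedback linearizable systems, a single input limits the geometric multiplicity to three, and three Riccati equations with a common input attain the limit. When the sensors observe closed subsystems and are $2q$-Lipschitz redundant, the search over attacked sets can therefore be replaced by $O(n\log^2n)$ subset inspections on average. The proof shows that a mode of dimension greater than one cannot occur four times. Whether it can occur twice remains open.

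## References

[1] J. Kim, J. G. Lee, H. Sandberg, and K. H. Johansson, "Complexity reduction for resilient state estimation of uniformly observable nonlinear systems," arXiv:2304.08983, 2023.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," *Automatica*, vol. 136, 2022.

[4] J. G. Lee, J. Kim, and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] J. Kim, C. Lee, H. Shim, Y. Eun, and J. H. Seo, "Detection of sensor attack and resilient state estimation for uniformly observable nonlinear systems having redundant sensors," *IEEE Trans. Autom. Control*, vol. 64, 2019.

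[6] M. S. Chong, H. Sandberg, and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," in *Proc. IEEE CDC*, 2020.

[7] Y. Shoukry, P. Nuzzo, N. Bezzo, A. L. Sangiovanni-Vincentelli, S. A. Seshia, and P. Tabuada, "Secure state reconstruction in differentially flat systems under sensor attacks using satisfiability modulo theory solving," in *Proc. IEEE CDC*, 2015.

[8] A. J. Krener, "A decomposition theory for differentiable systems," *SIAM J. Control Optim.*, vol. 15, 1977.

[9] R. B. Gardner and W. F. Shadwick, "Symmetry and the implementation of feedback linearization," *Systems Control Lett.*, vol. 15, 1990.

[10] C. Muriel and J. L. Romero, "New methods of reduction for ordinary differential equations," *IMA J. Appl. Math.*, vol. 66, 2001.

[11] T. J. Klotz and P. J. Vassiliou, "Quotients of invariant control systems," arXiv:2508.01038, 2025.

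[12] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Commun. ACM*, vol. 24, 1981.

[13] D. R. Karger, "Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm," in *Proc. SODA*, 1993.

[14] B. Jakubczyk and W. Respondek, "On linearization of control systems," *Bull. Acad. Polon. Sci. Sér. Sci. Math.*, vol. 28, 1980.

[15] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

[16] N. Tanaka, "On differential systems, graded Lie algebras and pseudo-groups," *J. Math. Kyoto Univ.*, vol. 10, 1970. See also B. Kruglikov, "Finite-dimensionality in Tanaka theory," arXiv:1002.0803.

[17] G. D. Mostow, "Fully reducible subgroups of algebraic groups," *Amer. J. Math.*, vol. 78, 1956.

[18] E. B. Dynkin, "Semisimple subalgebras of semisimple Lie algebras," *Mat. Sbornik*, vol. 30, 1952. See also W. A. de Graaf, "Constructing semisimple subalgebras of semisimple Lie algebras," arXiv:1004.1972.

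[19] B. Weisfeiler, "Infinite-dimensional filtered Lie algebras and their connection with graded Lie algebras," *Funct. Anal. Appl.*, vol. 2, 1968.
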